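# Additive Approximation in the Goemans–Rothvoss Framework in Singly Exponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The framework of Goemans and Rothvoss asks for $m$ integer points of a polytope $P\subset\mathbb R^N$ whose sum lies in a polyhedron $Q$. Under the Exponential Time Hypothesis (ETH), this takes time doubly exponential in $N$. We show that this barrier disappears if each inequality of $P$ may be violated by $\varepsilon$ times its largest coefficient, while $m$ and $Q$ are respected exactly. We use three tools:

- Certain errors in the sum can be corrected exactly by sliding points along segments and rounding them.
- With this correction, $O(N^2\log(N/\varepsilon))$ distinct points always suffice, however large the coordinates are.
- A dynamic program that tracks only what the correction needs finds a solution in time $(\langle I\rangle/\varepsilon)^{O(N^2)}$, where $\langle I\rangle$ is the encoding length. If $Q$ is a single point, it handles any number of different polytopes in time $(\langle I\rangle/\varepsilon)^{O(N^3)}$.

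For example, for any fixed number of job types, high-multiplicity makespan minimization on unrelated machines can be approximated with additive error $\varepsilon p_{\max}$ in time polynomial in $\langle I\rangle$ and $1/\varepsilon$. The exact problem is NP-hard for six job types.

As for lower bounds, the exponent $N^2$ is optimal for general polytopes under the ETH. The bound on the number of distinct points is optimal for $N^5\le1/\varepsilon\le2^{2^{N/5}}$.

## 1 Introduction

Many scheduling and packing instances contain a huge number of jobs of only a few types. In the *high-multiplicity* encoding, each of the $d$ job types is listed once, and the numbers of jobs and machines are written in binary. An efficient algorithm then cannot treat jobs one at a time. It has to work with *configurations*, the vectors that count the jobs of each type on one machine.

Following Jansen, Kahler and Zwanger [12], we call the standard model for such problems a *PQ-representation* (PQ-R). It consists of a polytope $P\subset\mathbb R^N$, a polyhedron $Q$ and a number $m$. We look for $m$ points of $P\cap\mathbb Z^N$, repetitions allowed, whose sum lies in $Q$. For $P||C_{\max}$ with threshold $u$, one takes $P=\{c\ge0\mid p^Tc\le u\}$ and lets $Q$ consist of the job vector.

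Goemans and Rothvoss [8] solve PQ-Rs in time $\langle I\rangle^{2^{O(N)}}$. The base of this bound was reduced in [12], and recently to a constant [16, 19]. The exponent cannot be reduced to $2^{o(N)}$ unless the ETH fails [14].

The second topic of [12] is scheduling with additive error $\varepsilon p_{\max}$, where $p_{\max}$ is the largest processing time. This kind of error makes sense for the whole framework. For $P=\{x\mid a_k^Tx\le b_k\ \forall k\}$, let
$$P^\varepsilon:=\{x\mid a_k^Tx\le b_k+\varepsilon\|a_k\|_\infty\ \ \forall k\}.$$
An algorithm *solves a PQ-R up to $\varepsilon$* if it either correctly reports that there is no solution or returns $m$ points of $P^\varepsilon\cap\mathbb Z^N$ whose sum lies in $Q$.

The permitted error does not grow with the right-hand side. Simply rounding the coefficients does not achieve it, because a configuration may contain exponentially many jobs. Integral constraints with coefficients smaller than $1/\varepsilon$ in absolute value, such as non-negativity, still hold exactly.

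***Our Contributions.*** We show that this small error replaces the exponent $2^{\Theta(N)}$ by $\Theta(N^2)$. Throughout, $1/\varepsilon\ge2$ is an integer.

The first tool (Section 3) is a way to correct the sum of a solution exactly. It leads to the second tool (Section 4), an approximate integer Carathéodory theorem.

**Theorem 1.** *Let $P\subset\mathbb R^N$ be convex and let $y$ be a sum of $m$ integer points of $P$. Then $y$ is a sum of $m$ integer points of which only $O(N^2\log(N/\varepsilon))$ are distinct. All but at most $N$ of these $m$ points lie in $P$, and the others have $\ell_1$-distance at most $\varepsilon$ from $P$.*

Without the error, the answer is $2^{\Theta(N)}$ [7, 15]. Combined with the residue classes of Koana and Kumabe [19], Theorem 1 gives a fixed-parameter algorithm.

**Theorem 2.** *A PQ-R can be solved up to $\varepsilon$ in time $L^{O(L)}\langle I\rangle^{O(1)}$, where $L=N^3\log(N/\varepsilon)$. At most $N$ of the $m$ returned points lie outside $P$.*

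This bound is $2^{N^{O(1)}}\langle I\rangle^{O(1)}$ even if $\varepsilon$ is exponentially small in $N$. The third tool (Section 5) is a dynamic program, which gives our two main algorithms.

**Theorem 3.** *A PQ-R can be solved up to $\varepsilon$ in time $(\langle I\rangle/\varepsilon)^{O(N^2)}$.*

**Theorem 4.** *Suppose we are given polytopes $P_1,\dots,P_\tau\subset\mathbb R^N$, binary encoded multiplicities $m_1,\dots,m_\tau$ and $y\in\mathbb Z^N$, where $\tau$ is part of the input. In time $(\langle I\rangle/\varepsilon)^{O(N^3)}$ we can either find $m_i$ integer points of $P_i^\varepsilon$ for every $i$, with total sum $y$, or correctly report that no such points exist in the polytopes $P_i$.*

The exact version of the latter problem is NP-hard in fixed dimension, because high-multiplicity $Q||C_{\max}$ is NP-hard for six job types [20]. In Appendix A we derive the following. There, "vec" means vector jobs with any number of coordinates, and "cap" is a bound on the number of jobs per machine.

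**Corollary 5.** *For $d$ job types in high-multiplicity encoding, a schedule with additive error at most $\varepsilon p_{\max}$ can be computed*

1. *for $P|\mathrm{vec},\mathrm{cap}|\{C_{\max},C_{\min}\}$ and $P||C_{\mathrm{envy}}$ in time $(\langle I\rangle/\varepsilon)^{O(d^2)}$, and also in time $2^{(d\log(1/\varepsilon))^{O(1)}}\langle I\rangle^{O(1)}$;*
2. *for $R|\mathrm{vec},\mathrm{cap}|\{C_{\max},C_{\min}\}$ with any number of machine types in time $(\langle I\rangle/\varepsilon)^{O(d^3)}$.*

In Appendix B we show that Theorems 1 and 3 are tight.

**Theorem 6.**

1. *Let $N$ be large and $N^5\le1/\varepsilon\le2^{2^{N/5}}$. There are a polytope $P\subset\mathbb R^N$, a number $m$ and a sum $y$ of $m$ integer points of $P$ such that every representation of $y$ by $m$ integer points of $P^\varepsilon$ uses $\Omega(N^2\log(1/\varepsilon))$ distinct points.*
2. *Unless the ETH fails, PQ-Rs cannot be solved up to $\varepsilon$ in time $(\langle I\rangle/\varepsilon)^{o(N^2)}$.*

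***Related Work.*** Koana and Kumabe [19] proved that high-multiplicity bin packing is fixed-parameter tractable in $d$. Jansen, Ohnesorge and Schumacher [16] extended their method to general polytopes. They obtain time $2^{2^{O(N)}}\langle I\rangle^{O(1)}$ for one polytope and $2^{\tau\log(\tau+1)2^{O(N)}}\langle I\rangle^{O(1)}$ for $\tau$ polytopes. Doubly exponential lower bounds are due to Kowalik et al. [21] and to Jansen, Ohnesorge and Pirotton [14]. Methods from $n$-fold integer programming avoid the double exponential, but their running time grows with the coefficients themselves [18, 20].

Additive approximation schemes were introduced by Buchem et al. [4]. For identical machines, [12] achieves time $(mp_{\max})^{O(1/\varepsilon)}$, and [16] achieves $2^{2^{O(1/\varepsilon)}}\langle I\rangle^{O(1)}$ for explicitly listed jobs. These bounds do not have $d$ in the exponent and are incomparable with ours. Brinkop et al. [3] study integer programs whose constraints may be slightly violated. They obtain an additive scheme for a fixed number of unrelated machines.

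Eisenbrand and Shmonin [7] bound the number of distinct points by applying the pigeonhole principle to subset sums, which gives a bound that depends on the size of the coordinates. Our proof of Theorem 1 builds on their argument and on Beck's partial colouring method [2]. The closest earlier result is [22], which shows by exchange arguments that $O(d)$ distinct configurations suffice in bin packing if one extra bin is allowed. Our dynamic program uses the trimming technique of knapsack approximation schemes [11]. The idea of guessing frequently used points from a precomputed set comes from [8].

## 2 Preliminaries

Logarithms are binary, and we assume $\langle I\rangle\ge N$. For $z\in\mathbb R^k$, let $\|z\|_{\mathbb T}$ be the $\ell_\infty$-distance from $z$ to $\mathbb Z^k$. This function satisfies the triangle inequality.

***Instances and Solutions.*** An instance consists of non-empty rational polytopes $P_1,\dots,P_\tau$, called *types*, positive integers $m_1,\dots,m_\tau$ and a rational polyhedron $Q$. A *selection* consists of $m_i$ points of $P_i\cap\mathbb Z^N$ for each $i$. It is a *solution* if its sum lies in $Q$. We write a selection as a list of *pieces*, where a piece $(t,x)$ of type $i$ stands for $t\ge1$ copies of the point $x$.

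Every point at $\ell_1$-distance at most $\varepsilon$ from $P$ lies in $P^\varepsilon$. The set $P^\varepsilon$ is bounded, and $(P^\varepsilon)^\varepsilon=P^{2\varepsilon}$.

***Integer Programming and Integer Hulls.*** We use the following known results.

- **(F1)** An integer linear program (ILP) with $k$ variables can be solved in time $k^{O(k)}$ times a polynomial in its size [17].
- **(F2)** Let a convex set in $\mathbb R^k$ be given by a strong separation oracle and an enclosing ball. One can find an integer point in it, or decide that there is none, with $k^{O(k)}$ times polynomially many operations and oracle calls [6, Chapter 7].
- **(F3)** Let a rational polytope with vertices of polynomial size be given by a linear optimization oracle. Then separation takes oracle-polynomial time. So does writing a point as a convex combination of affinely independent vertices [9, Chapter 6].
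- **(F4)** The set $\operatorname{conv}(P\cap\mathbb Z^N)$ has $\langle P\rangle^{O(N)}$ vertices, and they can be listed in time $\langle P\rangle^{O(N)}$ [5, 10]; see also [8].

***Spanners.*** A *$\gamma$-spanner* of a set $X\subset\mathbb R^N$ is a basis of $\operatorname{span}X$, taken from $X$, in which every element of $X$ has coordinates in $[-\gamma,\gamma]$. By Cramer's rule, a basis of maximum volume is a 1-spanner. For a polytope $X$, a 2-spanner can be found with polynomially many linear optimizations over $X$ [1].

***Residue Classes.*** We include the short proofs of two known lemmas.

**Lemma 7 (Eisenbrand and Shmonin [7]).** *A sum of $m$ integer points of a convex set in $\mathbb R^N$ is also a sum of $m$ such points of which at most $2^N$ are distinct.*

*Proof.* While two distinct points are congruent modulo 2, replace them by two copies of their midpoint. This decreases the sum of squared norms, so the process stops. ∎

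Let $q:=N+1$. For $r\in\{0,\dots,N\}^N$, let $H_r:=\operatorname{conv}(P\cap(r+q\mathbb Z^N))$.

**Lemma 8 (Koana and Kumabe [19]).** *Let $t$ be a positive integer and $z\in tH_r\cap\mathbb Z^N$. Then $z$ is a sum of $t$ integer points of $P$. All but at most $N$ of them are taken from a set of at most $N+1$ vertices of $H_r$.*

*Proof.* Write $z=\sum_j\mu_jv_j$ with at most $N+1$ vertices $v_j$, where $\mu\ge0$ and $\sum_j\mu_j=t$. Take $\lfloor\mu_j\rfloor$ copies of each $v_j$. The fractional parts $\{\mu_j\}$ sum to an integer $f\le N$. If $f=0$, we are done.

Otherwise, $\sum_j\lfloor q\{\mu_j\}\rfloor\ge q(f-1)$. So we can form $f-1$ groups of $q$ vertices each, using $v_j$ at most $q\{\mu_j\}$ times in total. The average of each group lies in $P$, and it is integral because the vertices are congruent modulo $q$. What remains of $z$ after subtracting these averages is an integer vector and a convex combination of the $v_j$. ∎

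## 3 Tool 1: Absorbing Errors Along Segments

A point $v$ of a selection can be slid towards any other point $g$ of its polytope. The result is usually fractional, but if it is almost integral, we can round it at a small cost. We describe a set of errors that can be corrected by such slides. Membership in this set depends on few linear functions, most of them taken modulo 1. This section uses only the convexity of the $P_i$.

**Definition 9.** A *move* of type $i$ consists of points $v,g\in P_i\cap\mathbb Z^N$ and a *capacity* $\kappa>0$. We say that it goes from $v$ to $g$, and its *vector* is $u=\kappa(g-v)$. A piece $(t,x)$ of type $i$ *supports* the move if
$$(x=v\ \text{ and }\ t\ge\kappa)\qquad\text{or}\qquad x+u\in P_i.$$
A selection supports a move if one of its pieces does.

An *absorber of size $J\ge1$* consists of linearly independent vectors $w_1,\dots,w_k$ and at most $J$ moves. The moves are divided into $2k$ groups, one for each vector $\pm w_h$. The vectors of the moves in a group sum to the vector of that group.

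Given an absorber, let $W$ be the span of the $w_h$. For $z\in W$, let $\lambda(z)\in\mathbb R^k$ be its coordinate vector. Let move $j$ have vector $u_j$ and belong to the group of $w_{h(j)}$ or $-w_{h(j)}$. The *phase* of $z$ is
$$\phi(z):=\big(\lambda_{h(j)}(z)\,u_j\big)_j.$$
This is a linear function of $z$ with at most $NJ$ entries. We call $z\in W\cap\mathbb Z^N$ *absorbable* if
$$\|\lambda(z)\|_\infty\le\eta\quad\text{and}\quad\|\phi(z)\|_{\mathbb T}\le\eta,\qquad\text{where }\eta:=\frac{\varepsilon}{2NJ^2}.$$

**Lemma 10.** *Suppose a selection supports all moves of an absorber, and let $z$ be absorbable. In polynomial time, we can replace some of its points by other integer points so that the sum changes by exactly $z$. Every new point of type $i$ has $\ell_1$-distance at most $\varepsilon$ from $P_i$. If each group consists of one move, at most $k$ points leave their sets $P_i$.*

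*Proof.* For each $h$ with $\lambda_h(z)\ne0$, activate the moves in the group of $\operatorname{sign}(\lambda_h(z))\,w_h$ and set $\alpha_j:=|\lambda_h(z)|$ for them. Then $z=\sum_j\alpha_ju_j$, where the sum runs over the active moves.

Let $z_j$ be an integer vector nearest to $\alpha_ju_j$. The condition on the phase gives
$$\|z_j-\alpha_ju_j\|_1\le N\eta\le\varepsilon/J.$$
So $\sum_jz_j-z$ is an integer vector of norm at most $\varepsilon<1$, and therefore $\sum_jz_j=z$.

It remains to add each $z_j$ to the selection. Assign every active move to a piece that supports it, and consider one piece $(t,x)$ of type $i$. Call an assigned move *long* if $x=v_j$, $t\ge\kappa_j$ and $\alpha_j\kappa_j>1/J$.

For a long move, $\alpha_j\le1/(2J^2)$ implies $t\ge\kappa_j>2J$. Hence
$$n_j:=\lceil\alpha_j\kappa_j\rceil<\frac{t}{2J^2}+1<\frac tJ.$$
We give each long move $n_j$ copies of $x$ of its own. At least one copy is left over.

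For each long move, replace $n_j-1$ of its copies by $g_j$, and replace the last one by $v_j+z_j-(n_j-1)(g_j-v_j)$. This adds $z_j$ to the sum. The last point has distance at most $\varepsilon/J$ from $v_j+(\alpha_j\kappa_j-n_j+1)(g_j-v_j)$, which lies on the segment from $v_j$ to $g_j$.

Every other assigned move satisfies $x+J\alpha_ju_j\in P_i$, whichever of the two support conditions holds. By convexity, $x$ plus the sum of their vectors $\alpha_ju_j$ lies in $P_i$. We add all their vectors $z_j$ to the leftover copy, which then has distance at most $\varepsilon$ from $P_i$.

Each active move causes at most one point to leave $P_i$. This gives the last claim. ∎

## 4 Tool 2: An Approximate Carathéodory Bound

We first show that every solution contains an absorber of size $2N$ that is large enough for the exchanges we need. The pigeonhole principle then lets us delete many distinct points at once.

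*Proof of Theorem 1.* By Lemma 7, we may assume that $y$ is represented by at most $2^N$ distinct points $x_0,x_1,\dots$ with multiplicities $t_0,t_1,\dots$, where $t_0$ is the largest.

Choose a 1-spanner of the vectors $t_b(x_b-x_0)$, and let its indices be $1,\dots,k$. For $h\le k$, set $w_h:=\frac{t_h}2(x_h-x_0)$. The group of $w_h$ is the move from $x_0$ to $x_h$ with capacity $t_h/2$. The group of $-w_h$ is the reverse move with the same capacity. This is an absorber of size $J=2N$. Let
$$\delta:=\frac{\eta}{6N},\qquad B:=\left(\frac{2^{7N+2}}{\delta}\right)^{N+1}\delta^{-2N^2}.$$
Then $\log B=O(N^2\log(N/\varepsilon))$.

We change the multiplicities in rounds. Let $t_b'$ denote the current multiplicities, and let $A$ be the set of indices $b>k$ with $t_b'>0$. We perform a round as long as $a:=|A|>6\log B$. Each round will remove at least an eighth of $A$ and at most double each multiplicity. Since $(7/8)^{6N}2^N<1$, there are at most $6N$ rounds. In particular, $t_b'\le2^{6N}t_b$ throughout.

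For $S\subseteq A$, define
$$z(S):=\sum_{b\in S}t_b'(x_b-x_0),\qquad c(S):=\frac1{t_0}\sum_{b\in S}t_b'.$$
The number $c(S)$ and all entries of $\lambda(z(S))$ have absolute value at most $2^{7N+1}$. Classify the subsets $S$ by intervals of length $\delta$ containing $c(S)$, the entries of $\lambda(z(S))$ and the fractional parts of the entries of $\phi(z(S))$. There are at most $B$ classes, so some class contains more than $2^{5a/6}$ subsets.

A Hamming ball of radius $a/4$ contains at most $2^{0.82a}$ subsets. Hence this class contains sets $S$ and $S'$ that differ in more than $a/4$ elements. We may assume $|S'\setminus S|\ge a/8$.

Double the multiplicities in $S\setminus S'$ and set those in $S'\setminus S$ to zero. Adjust the multiplicity of $x_0$ so that there are still $m$ points; it changes by at most $\delta t_0$. The sum changes by $z(S)-z(S')$. The coordinates of this vector are at most $\delta$ in absolute value, and its phase is within $\delta$ of an integer vector. This completes the round.

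Let $y'$ be the sum after the last round. Since $6N\delta=\eta$, the vector $y-y'$ is absorbable. The multiplicities of $x_1,\dots,x_k$ are unchanged, and that of $x_0$ never drops below $t_0/2$. So all moves are supported.

Lemma 10 now restores the sum $y$. Apart from copies of $x_0,\dots,x_k$, its construction introduces at most $k\le N$ points. The result has at most $6\log B+2N+1$ distinct points. ∎

From now on, $s=O(N^2\log(N/\varepsilon))$ denotes this bound. It lets us restrict the formulation of [16, 19] to few residue classes.

*Proof of Theorem 2.* Enumerate all $e\in\{0,\dots,N\}$ and all sets of at most $s$ residues $r$ with $H_r\neq\emptyset$. There are $(N+1)^{O(Ns)}$ choices. For each choice, look for integer vectors $(z_r,t_r)$ and $x_1,\dots,x_e$ with
$$0\le t_r\le m,\quad z_r\in t_rH_r,\quad x_l\in P^\varepsilon,\quad e+\sum_rt_r=m,\quad \sum_rz_r+\sum_lx_l\in Q.$$
If the PQ-R has a solution, one of these systems is feasible by Theorem 1. Conversely, Lemma 8 turns any feasible point into $m$ integer points with sum in $Q$. Only $x_1,\dots,x_e$ may lie outside $P$.

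The conditions on $(z_r,t_r)$ describe the convex hull of the origin and $m(H_r\times\{1\})$. Linear optimization over this polytope reduces to an ILP with $N$ variables. By (F1) and (F3), we can therefore separate over the whole system, and carry out Lemma 8, in time $N^{O(N)}(s\langle I\rangle)^{O(1)}$. The system is bounded and has $O(Ns)=O(L)$ variables, so (F2) gives the claimed running time. ∎

## 5 Tool 3: Dynamic Programming over Phases

If an absorber is known in advance, two partial solutions with almost the same coordinates and phases are interchangeable. We first turn this observation into a dynamic program. Then we show how to find a suitable absorber.

***Normal Solutions.*** We replace each $P_i$ by $P_i^\varepsilon$ and keep the name $P_i$. The points we return will be within distance $\varepsilon$ of these enlarged polytopes. Halving $\varepsilon$ at the start compensates for this.

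Let $V_i$ be the set of all vertices of the hulls $H_r$ belonging to $P_i$. Then $\operatorname{conv}V_i=\operatorname{conv}(P_i\cap\mathbb Z^N)$. Substituting $x=r+qx'$ and applying (F4), we compute all $V_i$ in time $(\langle I\rangle/\varepsilon)^{O(N)}$.

A piece $(t,x)$ of type $i$ is *normal* if $x\in V_i$ or $t=1$. A solution is *normal* if it consists of at most $R:=(2N+1)s$ normal pieces per type. If the original instance has a solution, the enlarged one has a normal solution: apply Theorem 1 to each type, and then apply Lemma 8 to each of the at most $s$ residue classes that occur.

***The Dynamic Program.*** Fix an absorber of size $J\le2N^2$, *centres* $\bar x_1,\dots,\bar x_\tau\in\mathbb Q^N$ and an integer $1\le\Lambda\le(\langle I\rangle/\varepsilon)^{O(1)}$. A normal solution is *good* if it has two properties:

- **(G1)** Every piece $(t,x)$ of type $i$ satisfies $t(x-\bar x_i)\in W$ and $\|\lambda(t(x-\bar x_i))\|_\infty\le\Lambda$.
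- **(G2)** It supports every move of the absorber even if the capacities are multiplied by $2R$.

**Lemma 11.** *There is an algorithm that either fails or returns, for every $i$, $m_i$ integer points within $\ell_1$-distance $\varepsilon$ of $P_i$ whose total sum lies in $Q$. It does not fail if a good solution exists. Its running time is $(\langle I\rangle/\varepsilon)^{O(NJ)}$ times a polynomial in the encoding length of the absorber and the centres.*

*Proof.* Let $T:=\tau(R+1)+1$ and $\delta:=\eta/T$.

*The table.* A *partial solution* at type $i$ consists of:

- complete lists of pieces for the types $1,\dots,i-1$;
- a list of $\rho\le R$ pieces of type $i$, with total multiplicity $c\le m_i$;
- a *filler* $f\in V_i\cup\{\bar x_i\}$, which stands in for the missing $m_i-c$ points.

Its *deviation* is
$$z:=(m_i-c)(f-\bar x_i)+\sum_{i'\le i}\ \sum_{(t,x)\text{ of type }i'}t\,(x-\bar x_{i'}).$$

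A *key* specifies $i$, $\rho$, $f$, a set $F$ of moves, and one closed interval from each of the following grids:

- for $c$, the grid of width $m_i/(2R^2)$ on $[0,m_i]$;
- for each entry of $\lambda(z)$, the grid of width $\delta$ on $[-3\tau R\Lambda,3\tau R\Lambda]$;
- for each entry of $\phi(z)$ modulo 1, the grid of width $\delta$ on $[0,1]$.

A partial solution *fits* a key if it has the specified $i,\rho,f$, it supports all moves in $F$, its deviation lies in $W$, and the listed quantities lie in their intervals. There are $(\langle I\rangle/\varepsilon)^{O(NJ)}$ keys. For each key, we store the first fitting partial solution that we find.

*The steps.* We start with the empty partial solutions, one for each filler of type 1. We process the keys in lexicographic order of $(i,\rho)$ and extend each stored entry in two ways.

The first way adds a normal piece. For every possible next key, with set $F'\supseteq F$, we search for a piece that supports $F'\setminus F$ and makes the result fit that key. We try $(t,v)$ with variable $t$ for each $v\in V_i$, and $(1,x)$ with variable $x\in P_i\cap\mathbb Z^N$.

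In both cases the new deviation is an affine function of the variables. For $(t,v)$, supporting a move is automatic, impossible, or a lower bound on $t$. For $(1,x)$, supporting a move of type $i$ with vector $u$ is equivalent to $x+u\in P_i$. Each condition modulo 1 needs one extra integer variable. So each search is an ILP with at most $N+NJ$ variables, which we solve by (F1).

The second way closes type $i$. This is allowed if $c=m_i$ or $f\in V_i$. If $c<m_i$, we add the piece $(m_i-c,f)$. If $i<\tau$, we then try each filler of type $i+1$ and offer the result to every key that it fits.

Closing type $\tau$ yields a selection with some sum $y'$. If it supports all moves, we search for $y\in Q\cap\mathbb Z^N$ such that $y-y'$ is absorbable. This is again an ILP with at most $N+NJ$ variables. If it is feasible, we apply Lemma 10 and return the result.

Every output is valid, and the running time is as claimed.

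*Success.* Fix a good solution. We build it by the steps above as follows.

- If $m_i\le R$, we use the filler $\bar x_i$ and add all pieces of type $i$.
- If $m_i>R$, a largest piece of type $i$ has multiplicity at least $m_i/R>1$. So its point lies in $V_i$. We use this point as the filler and add the other pieces. Closing the type then adds the largest piece.

Including the initial choice of a filler, this takes at most $T$ steps. Call the intermediate results the *true* partial solutions. By (G1), their deviations lie in $W$ and have coordinates of absolute value at most $R\Lambda+\tau R\Lambda$.

We claim that after step $\sigma$ the algorithm has a counterpart of the true partial solution, with the same $i,\rho,f$, such that:

1. The two deviations differ by a vector $z\in W$ with $\|\lambda(z)\|_\infty\le\sigma\delta$ and $\|\phi(z)\|_{\mathbb T}\le\sigma\delta$.
2. The two values of $c$ differ by at most $\rho\,m_i/(2R^2)$.
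3. The counterpart supports, and its key records, every move that the true pieces placed so far support with $2R$-fold capacity.

The claim holds at the start. For the induction, apply the next true step to the counterpart.

This step is allowed. If $m_i\le R$, property 2 shows that the two values of $c$ are equal. If $m_i>R$, the true value never exceeds $m_i-m_i/R$, so the counterpart's value never exceeds $m_i-m_i/(2R)$. In the latter case, closing the type gives the counterpart at least $m_i/(2R)$ copies of the filler. This piece supports every move that the true largest piece supports with $2R$-fold capacity.

Both deviations change by the same vector. It is $t(x-f)$ when a piece is added, and $m_{i+1}(f'-\bar x_{i+1})$ when a new filler $f'$ is chosen. Since $T\delta\le1$, the result fits a key that records the moves required by property 3. The algorithm therefore stores some entry under that key. Passing to this entry changes each tracked quantity by at most one grid width. After the last step no replacement is needed. This proves the claim.

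At the end, we have a selection that supports all moves, by (G2). For complete selections, the difference of the deviations equals the difference of the sums. So if $y$ is the sum of the good solution, then $y-y'$ is absorbable, and the final ILP is feasible. ∎

***Finding the Absorber.*** The points of a single-copy piece are not known in advance, but we can express them through the known sets $V_i$. We split each piece of a normal solution into *atoms* $(v,\mu)$, where $v\in V_i$ and the *weight* $\mu$ is positive.

- A piece $(t,v)$ with $v\in V_i$ is the single atom $(v,t)$.
- For any other piece $(1,x)$, write $x$ as a convex combination of affinely independent points of $V_i$. Its atoms are the terms with positive coefficients.

There are at most $K:=\tau R(N+1)$ atoms. By Cramer's rule, their weights have encoding length polynomial in $\langle I\rangle$ and $\log(1/\varepsilon)$. Moreover:

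**(∗)** *The piece containing an atom $(v,\mu)$ supports every move of its type that starts at $v$ and has capacity at most $\mu$.*

For a piece $(t,v)$, this holds by definition. For a piece $(1,x)$, the point $x+\kappa(g-v)$ is still a convex combination of points of $P_i$.

With one polytope, an absorber can be built from the atoms alone.

*Proof of Theorem 3.* Consider a normal solution, and let $(v_0,\mu_0)$ be an atom of largest weight. Choose a 1-spanner of the vectors $\mu(v-v_0)$, taken over all atoms. Let it come from the atoms $(v_h,\mu_h)$ for $h=1,\dots,k$.

Let $\kappa_h$ be the power of two in $(\mu_h/(4R),\,\mu_h/(2R)]$, and set $w_h:=\kappa_h(v_h-v_0)$. As groups, take the move from $v_0$ to $v_h$ and its reverse, each with capacity $\kappa_h$. This is an absorber of size $2N$. Use the centre $v_0$.

Since $2R\kappa_h\le\mu_h\le\mu_0$, property (∗) gives (G2). For each piece, $t(x-v_0)$ is the sum of at most $N+1$ vectors $\mu(v-v_0)$. So (G1) holds with $\Lambda=4R(N+1)$.

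The absorber and the centre are determined by at most $N+1$ points of $V_1$ and at most $N$ exponents from a range of polynomial size. We run Lemma 11 for all $(\langle I\rangle/\varepsilon)^{O(N^2)}$ candidates. Each run takes time $(\langle I\rangle/\varepsilon)^{O(N^2)}$. If all runs fail, there is no normal solution, so the original instance has no solution. ∎

With many polytopes, this construction can fail. For example, each type may contribute a single vertex, so that no two atoms have the same type. We then need moves towards points outside the solution, and we obtain them from the linear relaxation.

*Proof of Theorem 4.* Let $Q:=\{y\}$ and $X_i:=\operatorname{conv}V_i$. By linear programming, find centres $\bar x_i\in X_i$ with $\sum_im_i\bar x_i=y$. If there are none, there is no solution. Define
$$D:=\Big(\sum_im_iX_i\Big)-y,\qquad C:=D\cap(-D).$$
The polytope $C$ is a projection of a linear program of size $(\langle I\rangle/\varepsilon)^{O(N)}$. So we can compute a 2-spanner $c_1,\dots,c_k$ of $C$. Set $w_h:=c_h/(2RK)$.

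Consider a normal solution and one of its pieces $(t,x)$ of type $i$. Replacing $t$ copies of $\bar x_i$ by $x$ in the fractional solution shows that $t(x-\bar x_i)\in D$. Replacing $t$ copies of $x$ by $\bar x_i$ in the normal solution shows that $-t(x-\bar x_i)\in D$. Hence $t(x-\bar x_i)\in C$, and (G1) holds with $\Lambda=4RK$.

Now let $c$ be one of the vectors $\pm c_h$. As $c\in D$, there are $\xi_i\in X_i$ with $y+c=\sum_im_i\xi_i$. The atoms of type $i$ have total weight $m_i$, and the weighted sum of all atoms is $y$. Therefore
$$c=\sum_i\ \sum_{(v,\mu)\text{ of type }i}\mu\,(\xi_i-v).$$
Write each $\xi_i$ as a convex combination of $V_i$. Then $c$ becomes a non-negative combination of vectors $\mu(g-v)$, where $(v,\mu)$ is an atom of some type $i$ and $g\in V_i$. The coefficients sum to at most $K$.

Among all such combinations, take a basic one with minimum coefficient sum:
$$c=\sum_j\theta_j\mu_j(g_j-v_j),\qquad0<\theta_j\le K.$$
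The vectors $g_j-v_j$ are linearly independent, so there are at most $N$ of them. The group of $c/(2RK)$ consists of the moves from $v_j$ to $g_j$ with capacities
$$\kappa_j:=\frac{\theta_j\mu_j}{2RK}\le\frac{\mu_j}{2R}.$$
Together these groups form an absorber of size $2N^2$, and (∗) gives (G2).

By linear independence, the capacities in a group are determined by its vector $\pm w_h$ and the endpoints of its moves. So it suffices to enumerate the types and endpoints of at most $2N^2$ moves. This gives $(\langle I\rangle/\varepsilon)^{O(N^3)}$ candidates. We run Lemma 11 for each candidate that defines an absorber, in time $(\langle I\rangle/\varepsilon)^{O(N^3)}$ per run. If all runs fail, the original instance has no solution. ∎

## 6 Conclusion and Future Work

The doubly exponential complexity of the Goemans–Rothvoss framework depends on the inequalities of $P$ being enforced with extreme precision. With additive error $\varepsilon$, a solution needs only $O(N^2\log(N/\varepsilon))$ distinct points, and the optimal exponent under the ETH is $\Theta(N^2)$. For a fixed dimension and a single target vector, the same error also removes the NP-hardness caused by many machine types.

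We do not know whether $N^3$ can be lowered to $N^2$ in Theorems 2 and 4, or whether Theorem 4 extends to an arbitrary polyhedron $Q$. Our lower bounds use polytopes with many inequalities. They do not rule out smaller exponents for special polytopes, such as the one for $P||C_{\max}$.

## A Applications

There are $n_j$ jobs of type $j\le d$ and $m_i$ machines of type $i\le\tau$. A job of type $j$ adds $p_{ijh}\in\mathbb N$ to coordinate $h$ of the load of a machine of type $i$. Such a machine may receive at most $\mathrm{cap}_i$ jobs. Identical machines are the case $\tau=1$.

The values $C_{\max}$ and $C_{\min}$ are the largest and the smallest load over all machines and coordinates. The former is minimized and the latter maximized. The objective $C_{\mathrm{envy}}$ minimizes their difference.

*Proof of Corollary 5.* For thresholds $\ell$ and $u$, let the target vector be $n$ and
$$P_i:=\Big\{c\in\mathbb R^d\ \Big|\ 0\le c\le n,\ \ \mathbf 1^Tc\le\mathrm{cap}_i,\ \ \ell\le\sum_jp_{ijh}c_j\le u\ \ \forall h\Big\}.$$
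An integer point of $P_i^\varepsilon$ satisfies the first two groups of constraints exactly. Its loads lie in $[\ell-\varepsilon p_{\max},\,u+\varepsilon p_{\max}]$. So Theorems 2 and 3 (for $\tau=1$) and Theorem 4 (in general) give a test for the thresholds. It either returns a schedule with such loads or correctly rejects them.

For $C_{\max}$, set $\ell=0$. If $u=\|n\|_1p_{\max}$ is rejected, there is no feasible schedule. Otherwise, binary search finds an integer $u$ that is accepted while $u-1$ is rejected. Then $u\le\mathrm{OPT}$, and the returned schedule has makespan at most $\mathrm{OPT}+\varepsilon p_{\max}$. The objective $C_{\min}$ is symmetric.

For $P||C_{\mathrm{envy}}$, list scheduling shows that $\mathrm{OPT}\le p_{\max}$. So all loads of an optimal schedule are within $p_{\max}$ of the average load. We test the $O(1/\varepsilon^2)$ pairs of multiples of $\varepsilon p_{\max}$ within $2p_{\max}$ of the average and keep the best schedule. Its envy is at most $\mathrm{OPT}+4\varepsilon p_{\max}$. Rescaling $\varepsilon$ finishes the proof. ∎

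## B Complexity

Both lower bounds use a polytope with small coefficients whose integer points carry prescribed large numbers. As in [15, 21], a few binary coordinates select one of the points.

**Lemma 12.** *Let $k,\ell\ge1$ and $\Delta\ge4^k$ be integers, and let $f_0,\dots,f_{2^k-1}\in\{0,\dots,\Delta^\ell\}^\ell$. In time polynomial in $2^k$, $\ell$ and $\log\Delta$, one can construct a polytope $P$ in dimension $k+3\ell+2$ with the following properties. It has exactly one integer point for each index $a$, whose last $\ell$ coordinates are $f_a$, and no other integer points. For $\varepsilon<1/\Delta$, the polytope $P^\varepsilon$ has the same integer points.*

*Proof.* The variables are $\beta_0,\dots,\beta_{k-1}\in[0,1]$, then $u_0,\dots,u_\ell$ and $v_0,\dots,v_\ell$, and finally $z\in\mathbb R^\ell$. Let $d_a(\beta)$ be the affine function that, on binary vectors, gives the Hamming distance to the binary representation of $a$. For all $j<\ell$, $a<2^k$ and $i\le\ell$, impose
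$$u_0=\sum_h2^h\beta_h,\qquad |v_0-a^2|\le4^kd_a(\beta),\qquad u_{j+1}=\Delta u_j,\qquad v_{j+1}=\Delta v_j,$$
$$|z_i-f_{a,i}|\le v_\ell-2au_\ell+a^2\Delta^\ell.$$
These constraints bound all variables.

In an integer point, $\beta$ represents some index $b$. The constraints with $a=b$ force $u_0=b$ and $v_0=b^2$. The last right-hand side then equals $\Delta^\ell(a-b)^2$, which forces $z=f_b$. This point also satisfies all constraints with $a\ne b$.

All data are integral, and all coefficients of variables are at most $\Delta$ in absolute value. So an integer point that violates a constraint does so by at least $1>\varepsilon\Delta$. ∎

We use the lemma with $\Delta=2^c$. Call the $\ell^2c$ vectors $2^he_i$ with $i\le\ell$ and $0\le h<\ell c$ *bit vectors*. They have the following property.

**(∗∗)** *If a sum of $\nu$ bit vectors equals the sum of a set $S$ of $\nu$ distinct bit vectors, then its terms are exactly the elements of $S$.*

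Indeed, repeatedly merging two equal terms leads to the binary expansion, which has $\nu$ terms. Each merge reduces the number of terms, so no merge takes place.

*Proof of Theorem 6.* (1) Choose $c$ with $2^c<1/\varepsilon\le2^{c+1}$. Set $\ell:=\lfloor N/4\rfloor-1$, $\nu:=\ell^2c$ and $k:=\lceil\log\nu\rceil$.

For large $N$, the upper bound on $1/\varepsilon$ gives $k\le N/4$, and hence $k+3\ell+2\le N$. The lower bound on $1/\varepsilon$ gives $4^k\le4\nu^2\le N^4c^2\le2^c$. Apply Lemma 12 to a list of all $\nu$ bit vectors, with repetitions if needed. Pad the dimension to $N$ with coordinates fixed to zero.

Let $m:=\nu$, and let $y$ be the sum of one integer point for each bit vector. By (∗∗), any $m$ integer points of $P^\varepsilon$ with sum $y$ are pairwise distinct. Their number is $\nu=\Omega(N^2\log(1/\varepsilon))$.

(2) Unless the ETH fails, 3-dimensional matching with $\nu$ elements cannot be decided in time $2^{o(\nu)}$; see [13]. Given an instance, set $k:=\lceil3\log\nu\rceil$, $c:=2k$ and $\ell:=\lceil\sqrt{\nu/c}\,\rceil$.

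Assign a different bit vector to each element. Let the vectors $f_a$ list the triples, with repetitions if needed, where a triple is represented by the sum of its three bit vectors. Let $P$ be the polytope from Lemma 12. Set $m:=\nu/3$ and $\varepsilon:=2^{-c-1}$. Let $Q$ require the last $\ell$ coordinates to equal the sum of the bit vectors of all elements.

By (∗∗), this PQ-R has a solution if and only if there is a perfect matching. The same holds with $P^\varepsilon$ in place of $P$, so solving the PQ-R up to $\varepsilon$ decides the instance.

We have $\langle I\rangle/\varepsilon=\nu^{O(1)}$ and $N=O(\sqrt{\nu/\log\nu})$. A running time of $(\langle I\rangle/\varepsilon)^{o(N^2)}$ would therefore be $2^{o(\nu)}$, which contradicts the ETH. ∎
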